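# Recovering from Regime Shifts via Adv2: Monotone Weights and the Price of Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Jonckheere, Mignacco and Stoltz (2025) perform policy optimization in adversarial Markov decision processes [MDPs] by running one adversarial-learning strategy per state on value functions supplied by an oracle. Under three different assumptions on these strategies, they obtain convergence of the last iterate, strongly adaptive regret, and a regret linear in the number of regime shifts of the rewards. We ask how fast such a state-by-state scheme can recover from a shift while keeping a sublinear regret, and we answer up to universal constants.

Let $H$ be the length of the episodes, and let their number $T$ be polynomially large in the other parameters. The optimal regret on an interval of $n$ episodes containing $R$ regimes is of order
$$\min\Bigl\{Hn,\ H^2\sqrt{(R+\ln T)\ln T}\Bigr\},$$
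and the optimal simple regret after $n$ episodes of a regime is of order $\min\{H,\ H^2(\ln T)/n\}$. One strategy, with monotone weights and nothing to tune, achieves both upper bounds on all intervals at once, with no dependence on the number of states. The lower bounds apply to all deterministic schemes in which each state sees only its own $Q$-values, even when the transition kernels are known. For strongly adaptive regret (the case $R=n$), they extend to randomized schemes. On the same instances, a centralized strategy replaces $H^2$ by $H$.

## 1 Introduction

This article studies the strategies called Adv2 by Jonckheere et al. (2025). Each pair of a stage and a state hosts its own learner, which receives the advantage functions or the $Q$-values of that pair and nothing else.

Suppose that the rewards behave arbitrarily for a long time and then settle. Policy iteration is exactly optimal $H$ episodes later, but its regret is linear in the worst case. Exponential weights have a small regret, but they may need as long to forget the past as the past lasted. We determine how fast a state-by-state strategy with a small regret can recover and, more generally, how small its regret can be on a stretch of time containing few shifts.

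### 1.1 Brief literature review

**The reduction and its three refinements.** Running one learner per state goes back to Even-Dar et al. (2009); see also Shani et al. (2020). Jonckheere et al. (2025) state the reduction for arbitrary learners and refine it in three ways.

- For constant rewards, the last iterate converges if the learners satisfy *monotonicity of weights* (their Theorem 2, which extends Agarwal et al., 2021).
- Strongly adaptive learners (Daniely et al., 2015; Jun et al., 2017) give a regret of order $H^2\sqrt{n\ln(AT)}$ on all intervals of length $n$, where $A$ is the number of actions (their Theorem 3).
- Exponential weights with rate $\eta$ have a regret of at most $H(\ln A)/\eta+RH(H+1)/2$ when the rewards go through $R$ regimes (their Theorem 4).

That article does not discuss whether these guarantees are compatible or optimal, nor how the last iterate behaves after a shift.

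**Slowly varying rewards.** With expert advice, bounds on intervals are known in terms of small losses (Luo and Schapire, 2015) and of path lengths (Chen et al., 2021). Path-length bounds do not transfer directly to MDPs, because the $Q$-values move with the policy even when the rewards stand still. Accordingly, the optimistic bound of Fei et al. (2020) involves the variation of the learner's own $Q$-values. Zhao et al. (2022) avoid the issue by working with occupancy measures. Li et al. (2026a,b) obtain path-length bounds for policy optimization with a weaker feedback than ours; these bounds concern the whole time horizon and grow polynomially with the numbers of states and actions.

**The dependence on $H$.** With known kernels and $S$ states per stage, the minimax regret over the whole time horizon is of order $H\sqrt{T\min\{H\ln A,\ \ln(SA)\}}$; see Zimin and Neu (2013), Ji et al. (2023) and Schlisselberg et al. (2026). The last reference lowers the classical factor $H^2$ of policy optimization to $H^{3/2}$ by propagating a bonus between states. Li and Tsuchiya (2026) address the corresponding gap under bandit feedback. One might therefore suspect that the factor $H^2$ in the strongly adaptive bound above comes from a loose analysis or a poor choice of learners. We show that no choice of learners removes it.

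### 1.2 Contributions and outline of this article

Section 2 states the setting and defines *local* strategies, a class that contains all Adv2 strategies.

**Upper bound.** Section 3 builds one Adv2 strategy that enjoys all three refinements, up to logarithmic factors, and strengthens each of them (Theorem 1). The dependence on the number of regimes goes from $R$ to $\sqrt R$. The length of an interval is replaced by the number of regimes it contains. The last iterate converges at rate $1/n$ after every shift.

**Lower bound.** Section 4 contains our main result: these guarantees are optimal among local strategies, including the factor $H^2$ and the logarithmic terms (Theorem 2 and Corollary 1). A learner with a small regret can be trained to react only after seeing evidence worth about $\ln T$ in log-likelihood. We train $\lfloor H/2\rfloor$ learners in this way simultaneously. Each of them then has to collect its own evidence, and their losses add up. To our knowledge, no earlier lower bound separates local from centralized strategies on intervals.

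**Extension 1: randomized strategies.** Section 5 shows that the lower bound on the strongly adaptive regret survives randomization, even with a random seed shared by all states.

**Extension 2: shifts in the transition kernels.** Section 6 shows that the recovery guarantee also holds when the kernels shift. This allows the aggregation of expert policies that change from time to time.

Section 7 lists the limitations of these results.

## 2 Setting and aims

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. An interval is a non-empty set of consecutive positive integers.

**Setting.** The MDP has finitely many states, $A\geq2$ actions, $H$ stages, an initial state $s_1$, and fixed transition kernels $\mathcal T_h$. An oblivious adversary picks the mean rewards $r_t=(r_{t,h})_{h\in[H]}$ of each episode $t$, with $r_{t,h}(s,a)\in[0,1]$. A policy $\pi$ specifies distributions $\pi_h(\cdot\,|s)$ over actions. We denote by $V_t^\pi$ its expected total reward from $s_1$ under $r_t$.

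The learner plays a policy $\pi_t$ in episode $t$. An oracle then reveals its value functions, defined by $V_{t,H+1}\equiv0$ and
$$Q_{t,h}(s,a)=r_{t,h}(s,a)+\sum_{s'}\mathcal T_h(s'|s,a)\,V_{t,h+1}(s'),\qquad V_{t,h}(s)=\bigl\langle\pi_{t,h}(\cdot\,|s),\,Q_{t,h}(s,\cdot)\bigr\rangle .$$
Both take values in $[0,M_h]$, where $M_h=H-h+1$. The advantage function is $A_{t,h}(s,a)=Q_{t,h}(s,a)-V_{t,h}(s)$.

**Definition 1 (local strategy).** A strategy is local if there are functions $\varphi_{t,h,s}$ such that
$$\pi_{t,h}(\cdot\,|s)=\varphi_{t,h,s}\Bigl(\bigl(Q_{\tau,h}(s,\cdot)\bigr)_{\tau\leq t-1}\Bigr)\qquad\text{for all }t,h,s.$$
These functions are arbitrary. They may be designed with knowledge of the kernels and of the number of episodes.

An Adv2 strategy applies an adversarial-learning strategy to the vectors $A_{\tau,h}(s,\cdot)$. These vectors can be computed from the $Q$-values at $(h,s)$, so Adv2 strategies are local. Methods that use occupancy measures, or that pass bonuses between states, are in general not local.

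### 2.1 Aim: regret on intervals with few regimes

For an interval $I$ and an episode $t$, the regret and the simple regret are
$$\operatorname{Reg}(I)=\max_\pi\sum_{t\in I}\bigl(V_t^\pi-V_t^{\pi_t}\bigr)\qquad\text{and}\qquad\operatorname{gap}_t=\max_\pi V_t^\pi-V_t^{\pi_t}.$$
The number of regimes of $I$ is
$$R(I)=1+\#\{t:\ t-1\in I,\ t\in I,\ r_t\neq r_{t-1}\}.$$
We want to control $\operatorname{Reg}(I)$ in terms of $R(I)$, and $\operatorname{gap}_t$ in terms of the time elapsed since the last shift.

Our upper bounds hold with a smaller quantity than $R(I)$, which counts only decreases of the rewards and weights them by their size:
$$D(I)=1+\sum_{t:\ t-1\in I,\ t\in I}d_t,\qquad\text{where}\quad d_t=\max_{h,s,a}\bigl(r_{t-1,h}(s,a)-r_{t,h}(s,a)\bigr)^+ .$$
We have $1\leq D(I)\leq R(I)\leq|I|$.

### 2.2 Two reminders

The performance difference lemma (Kakade and Langford, 2002; Jonckheere et al., 2025, Lemma 1) states that
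$$V_t^\pi-V_t^{\pi_t}=\sum_{h,s,a}\mu_h^\pi(s)\,\pi_h(a|s)\,A_{t,h}(s,a),$$
where $\mu_h^\pi$ is the law of the state at stage $h$ under $\pi$. Since $\mu_h^\pi$ does not depend on $t$,
$$\operatorname{Reg}(I)\leq\sum_{h=1}^H\max_{s,a}\sum_{t\in I}A_{t,h}(s,a).\tag{1}$$

In adversarial learning with $K\geq2$ actions, a strategy picks a probability vector $w_t$ and then observes a reward vector $g_t\in\mathbb R^K$. It has *monotone weights* (Jonckheere et al., 2025, Definition 2) if $\langle w_{t+1}-w_t,\,g_t\rangle\geq0$ always holds. The same property was established for regret matching by Burch et al. (2019).

## 3 Methodology and upper bound: aggregating the actions with policy iteration

**Contributions of this section.** *We give each learner one extra expert, which repeats the best action of the previous round. If all learners have monotone weights, this expert loses at most $M_h$ per regime. It then suffices to have a small-loss bound on intervals that is compatible with monotonicity, and we construct one.*

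### 3.1 A monotone strategy for adversarial learning

Assume that $\max_kg_{t,k}-\min_kg_{t,k}\leq M$ for all $t$. The *leader* $k_t$ is the smallest maximizer of $g_{t-1}$, with $k_1=1$. There are $K+1$ experts. Expert $i\in[K]$ recommends the action $\kappa_t(i)=i$, and expert $0$ recommends $\kappa_t(0)=k_t$.

The strategy, which we call Lead-Prod, uses the rates $\eta_j=2^{-j}$ for $j\geq1$. It maintains positive numbers $W_{t,i,j}$, starting from $W_{1,i,j}=\eta_j$. In round $t$ it plays
$$w_{t,k}=\frac{v_{t,k}+v_{t,0}\,\mathbf 1\{k=k_t\}}{\sum_{i=0}^Kv_{t,i}},\qquad\text{where}\quad v_{t,i}=\sum_{j\geq1}\eta_jW_{t,i,j}.$$
It then updates
$$W_{t+1,i,j}=W_{t,i,j}\,(1+\eta_j\rho_{t,i})+\eta_j\,\rho_{t,i}^+,\qquad\text{where}\quad\rho_{t,i}=\frac{g_{t,\kappa_t(i)}-\langle w_t,g_t\rangle}{M}\in[-1,1].\tag{2}$$

The first term of (2) is the Prod update (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), mixed over learning rates as in Koolen and van Erven (2015). Combining a safe strategy with a greedy one is also a known device (Sani et al., 2014; Campolongo and Orabona, 2021). The second term of (2) plays the role of the fixed-share step of Herbster and Warmuth (1998). It gives fresh mass only to experts that have just beaten the learner, and this is what preserves monotonicity.

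The normalized losses of the learner and of the leader are
$$\ell_t=\frac{\max_kg_{t,k}-\langle w_t,g_t\rangle}{M}\qquad\text{and}\qquad\gamma_t=\frac{\max_kg_{t,k}-g_{t,k_t}}{M}.$$
Both lie in $[0,1]$. We write $\ell(I)$ and $\Gamma(I)$ for their sums over $I$.

**Lemma 1.** *Lead-Prod has monotone weights. Moreover, let $I$ be an interval with last round $t$, let $D\geq\max\{1,\Gamma([t])\}$, and let $L=\ln(8KD)$. Then*
$$\max_{k\in[K]}\sum_{\tau\in I}\bigl(g_{\tau,k}-\langle w_\tau,g_\tau\rangle\bigr)\leq12M\sqrt{L\,\bigl(\Gamma(I)+L\bigr)}.$$

*Proof.* By the definition of $w_\tau$, we have $\sum_iv_{\tau,i}\rho_{\tau,i}=0$ in every round $\tau$.

*Step 1: monotonicity.* The increment $W_{\tau+1,i,j}-W_{\tau,i,j}$ has the sign of $\rho_{\tau,i}$. Hence $\sum_iv_{\tau+1,i}\rho_{\tau,i}\geq\sum_iv_{\tau,i}\rho_{\tau,i}=0$. Since $k_{\tau+1}$ maximizes $g_\tau$, we also have $g_{\tau,\kappa_{\tau+1}(i)}\geq g_{\tau,\kappa_\tau(i)}$ for all $i$. Therefore
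$$\langle w_{\tau+1}-w_\tau,\,g_\tau\rangle\geq M\,\frac{\sum_iv_{\tau+1,i}\,\rho_{\tau,i}}{\sum_iv_{\tau+1,i}}\geq0.$$

*Step 2: a second-order inequality.* We sum (2) over $i$ and $j$ and use $\rho_{\tau,i}^+\leq\ell_\tau$. The total mass $\sum_{i,j}W_{\tau,i,j}$ starts from at most $K+1$ and grows by at most $(K+1)\ell_\tau$ in round $\tau$. Thus $1+W_{t+1,i,j}\leq e^\lambda$, where
$$\lambda=\ln\Bigl(1+(K+1)\bigl(1+\ell([t])\bigr)\Bigr)\geq\ln4.$$
Since $\rho^+\geq\rho$, the update (2) also gives $1+W_{\tau+1,i,j}\geq(1+W_{\tau,i,j})(1+\eta_j\rho_{\tau,i})$. Multiplying over $\tau\in I$ yields $\sum_{\tau\in I}\ln(1+\eta_j\rho_{\tau,i})\leq\lambda$.

Let $X_i=\sum_{\tau\in I}\rho_{\tau,i}$. We have $\ln(1+x)\geq x-x^2$ for $x\geq-1/2$, and $\rho_{\tau,i}^2\leq|\rho_{\tau,i}|=2\rho_{\tau,i}^+-\rho_{\tau,i}\leq2\ell_\tau-\rho_{\tau,i}$. So, for all $i$ and $j$,
$$X_i\leq\frac{\lambda}{\eta_j}+\eta_j\bigl(2\ell(I)-X_i\bigr).\tag{3}$$

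*Step 3: comparison with the leader, then with the actions.* We have $X_0=\ell(I)-\Gamma(I)$. Thus (3) with $i=0$ and $j=1$ reads
$$\ell(I)\leq3\Gamma(I)+4\lambda.\tag{4}$$
Let $Y=6\Gamma(I)+8\lambda$, and let $k\in[K]$ satisfy $X_k\geq0$. By (3) and (4), $X_k\leq\lambda/\eta_j+\eta_jY$ for all $j$. The number $\eta^\star=\sqrt{\lambda/Y}$ is at most $1/\sqrt8$, so some $\eta_j$ lies in $[\eta^\star/\sqrt2,\ \sqrt2\,\eta^\star]$. This choice gives
$$X_k\leq\frac{3}{\sqrt2}\sqrt{\lambda Y}\leq6\sqrt{\lambda\bigl(\Gamma(I)+\lambda\bigr)}.$$

*Step 4: bounding $\lambda$.* Inequality (4) for the interval $[t]$ gives
$$e^\lambda\leq1+(K+1)(1+3D)+4(K+1)\lambda.$$
We use $4\lambda\leq3e^{\lambda/2}$ and divide by $e^{\lambda/2}\geq2$ to get $e^{\lambda/2}\leq\frac12+5(K+1)D\leq8KD$. Hence $\lambda\leq2L$, and Step 3 concludes the proof. ∎

### 3.2 Transfer to policy optimization

We run Adv2 with Lead-Prod at every pair $(h,s)$, with $K=A$ and $M=M_h$. Lead-Prod is unaffected by adding a constant to all components of $g_t$. Advantage functions and $Q$-values thus produce the same policies.

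**Theorem 1.** *Let $L_t=\ln\bigl(8A\,D([t])\bigr)$. For all MDPs, all reward sequences, and all intervals $I$ with last episode $t$, this strategy satisfies*
$$\operatorname{Reg}(I)\leq6H(H+1)\sqrt{L_t\,\bigl(D(I)+L_t\bigr)}.$$
*If the rewards are constant over the $n$ episodes ending at $t$, then*
$$\operatorname{gap}_t\leq\frac{7H(H+1)\,L_t}{n}.$$

The proof rests on the fact that, with monotone weights, policy updates can move the values only upwards.

**Lemma 2.** *If all learners of an Adv2 strategy have monotone weights, then for all $t\geq2$ and $h\in[H]$, pointwise,*
$$Q_{t,h}\geq Q_{t-1,h}-M_hd_t\qquad\text{and}\qquad V_{t,h}\geq V_{t-1,h}-M_hd_t.$$

*Proof.* We use backward induction on $h$, starting from $V_{t,H+1}\equiv0$ and $M_{H+1}=0$. The inequality for $V$ at stage $h+1$ gives the one for $Q$ at stage $h$, because $M_h=1+M_{h+1}$. Then
$$V_{t,h}(s)\geq\bigl\langle\pi_{t,h}(\cdot\,|s),\,Q_{t-1,h}(s,\cdot)\bigr\rangle-M_hd_t\geq V_{t-1,h}(s)-M_hd_t,$$
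where the second inequality is monotonicity of weights. ∎

*Proof of Theorem 1.* Fix $(h,s)$ and let $q_\tau=\max_aQ_{\tau,h}(s,a)/M_h\in[0,1]$. The leader of episode $\tau$ maximizes $Q_{\tau-1,h}(s,\cdot)$, so Lemma 2 gives
$$\gamma_\tau\leq q_\tau-q_{\tau-1}+d_\tau.$$
In the first episode of $I$ we use $\gamma_\tau\leq q_\tau$ instead. The sum telescopes to $\Gamma(I)\leq D(I)$. In the same way, $\Gamma([t])\leq D([t])$.

Lemma 1 now bounds the $h$-th term of (1) by $12M_h\sqrt{L_t(D(I)+L_t)}$. Summing over $h$ gives the first claim.

For the second claim, let $I$ consist of the $n$ episodes in question, so that $D(I)=1$. By Lemma 2, $\operatorname{gap}_\tau$ is non-increasing on $I$. Its sum over $I$ equals $\operatorname{Reg}(I)$, whence $\operatorname{gap}_t\leq\operatorname{Reg}(I)/n$. Finally, $6\sqrt{L(1+L)}\leq7L$ for $L\geq36/13$, and $L_t\geq\ln16>36/13$. ∎

### 3.3 Comments

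**The number of episodes does not appear.** With $R$ regimes in total, the regret is $O\bigl(H^2\sqrt{R\ln(AR)}+H^2\ln(AR)\bigr)$, however long the regimes are. By the Cauchy–Schwarz inequality, the tracking regret against sequences of policies made of $C$ constant pieces is at most
$$6H(H+1)\sqrt{CL_T\bigl(D([T])+2CL_T\bigr)}.$$

**Exponential weights do not achieve $\sqrt R$.** Take $H=1$, two actions, and any fixed rate $\eta$. Alternate the reward vectors $(1,0)$ and $(0,1)$ in regimes of length $k=\lceil1/\eta\rceil$. Over two consecutive regimes each action earns $k$, while the learner earns $k+\frac12-(1+e^{-\eta k})^{-1}\leq k-\frac15$. The regret is thus linear in the number of regimes.

**Computation.** Over $T$ rounds, the proof of Lemma 1 only uses rates $\eta_j\geq1/\sqrt{28T}$, and it is unchanged if the other rates are dropped. An update then costs $O(A\ln T)$ operations per pair $(h,s)$.

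## 4 Core result: the price of locality

**Contributions of this section.** *We show that no local strategy with a small regret over $[T]$ improves on Theorem 1 by more than a constant factor on short intervals. Nothing else is assumed about the learners.*

**Theorem 2.** *Let $H\geq2$ and $A\geq2$. There is an MDP with $\lfloor H/2\rfloor+2$ states and deterministic transitions with the following property. Let $B\geq1$, and let $T$ and $1\leq R\leq n$ be integers such that*
$$\Lambda=\ln\frac{T}{16H^2nB}>0.$$
*Consider a local strategy that ensures $\operatorname{Reg}([T])\leq B$ for all reward sequences.*

*(i) There are a reward sequence and an interval $I\subseteq[T]$ of length $n$ such that $R(I)=1$ and*
$$\operatorname{gap}_t\geq\min\Bigl\{\frac H4,\ \frac{H^2\Lambda}{18\,n}\Bigr\}\qquad\text{for all }t\in I.$$

*(ii) There are a reward sequence and an interval $I\subseteq[T]$ of length $n$ such that $R(I)\leq R$ and*
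$$\operatorname{Reg}(I)\geq\min\Bigl\{\frac{Hn}{16},\ \frac{H^2\sqrt{\Lambda(R+\Lambda)}}{522}\Bigr\}.$$

Together, Theorems 1 and 2 answer the question of the introduction.

**Corollary 1.** *Let $H,A\geq2$, $1\leq R\leq n$ and $T\geq\max\{A,\ (16H^2n)^8\}$. Consider the local strategies whose regret over $[T]$ never exceeds $T^{3/4}$. In the worst case over MDPs and rewards, and up to universal constant factors:*

- *the best achievable regret on the intervals of length $n$ with at most $R$ regimes is $\min\bigl\{Hn,\ H^2\sqrt{(R+\ln T)\ln T}\bigr\}$;*
- *the best achievable simple regret after $n$ episodes with constant rewards is $\min\bigl\{H,\ H^2(\ln T)/n\bigr\}$.*

*Proof.* With $B=T^{3/4}$ we have $\Lambda\geq(\ln T)/8$, so Theorem 2 gives the lower bounds. The upper bounds follow from Theorem 1, where $L_t\leq3\ln T$, and from the trivial bounds $Hn$ and $H$.

It remains to check that the strategy of Theorem 1 belongs to the class. Let $x=T^{1/8}\geq16H^2\geq64$. Then $6H(H+1)\leq x$ and $L_T(T+L_T)\leq48\,T\ln x\leq x^2T$. Its regret is thus at most $x^2\sqrt T=T^{3/4}$. ∎

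### 4.1 The corridor MDP

Let $m=\lfloor H/2\rfloor$ and $N=H-m$. We will use
$$m\leq H/2\leq N\qquad\text{and}\qquad mN\geq2H^2/9.$$
The states are a corridor $s_1$ and absorbing rooms $1,\dots,m+1$. At a stage $h\leq m$, action $1$ taken in the corridor keeps the agent there if $h<m$, and leads to room $m+1$ if $h=m$. Every other action leads to room $h$. The corridor cannot be reached after stage $m$, and we make it absorbing from then on.

We only use rewards described by vectors $y_t\in[0,1]^{m+1}$. Room $i$ pays $y_{t,i}$ at each of the last $N$ stages, whatever the action. All other rewards are null.

Let $p_{t,h}=\pi_{t,h}(1|s_1)$. The value of the corridor at stage $h\leq m$ is $Nu_{t,h}$, where
$$u_{t,m+1}=y_{t,m+1}\qquad\text{and}\qquad u_{t,h}=(1-p_{t,h})\,y_{t,h}+p_{t,h}\,u_{t,h+1}.$$
The $Q$-values at $(h,s_1)$ are $Nu_{t,h+1}$ for action $1$ and $Ny_{t,h}$ for the other actions. We say that *learner $h$ receives the pair* $(u_{t,h+1},y_{t,h})$. By locality, $p_{t,h}$ is a function of the pairs that it received before episode $t$. By backward induction, $p_{t,h}$ and $u_{t,h}$ depend only on the rewards of the rooms $i\geq h$.

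The *gain* of learner $h$ compares it with always entering room $h$:
$$G_h(t)=\sum_{\tau\leq t}(u_{\tau,h}-y_{\tau,h})=\sum_{\tau\leq t}p_{\tau,h}\,\delta_{\tau,h},\qquad\text{where}\quad\delta_{\tau,h}=u_{\tau,h+1}-y_{\tau,h}\in[-1,1].$$
The differences $\delta_{t,h}$ satisfy
$$\delta_{t,m}=y_{t,m+1}-y_{t,m}\qquad\text{and}\qquad\delta_{t,h}=y_{t,h+1}-y_{t,h}+p_{t,h+1}\,\delta_{t,h+1}\quad\text{for }h<m.\tag{5}$$

The hypothesis of Theorem 2 concerns the initial state only, but it constrains every learner.

**Lemma 3.** *Under the hypothesis of Theorem 2, $G_h(t)\geq-B/N$ for all sequences $(y_\tau)$, all $h\in[m]$ and all $t\leq T$.*

*Proof.* Set to zero the rewards of the rooms $i<h$ in all episodes, and the rewards of all rooms after episode $t$. This does not change $G_h(t)$. For the new sequence, $u_{\tau,1}=p_{\tau,1}\cdots p_{\tau,h-1}\,u_{\tau,h}\leq u_{\tau,h}$. Comparing with the policy that always ends in room $h$ gives
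$$B\geq N\sum_{\tau\leq t}(y_{\tau,h}-u_{\tau,1})\geq-N\,G_h(t).\qquad∎$$

### 4.2 Making all learners cautious at the same time

The adversary can address one learner without helping the others. To *feed the pair $(x,y)\in[0,1]^2$ to learner $h$* means to choose
$$y_{t,i}=1\ \text{ for }i<h,\qquad y_{t,h}=y,\qquad y_{t,i}=x\ \text{ for }i>h.\tag{6}$$
Then $u_{t,i}=x$ for all $i>h$, so learner $h$ does receive $(x,y)$. Moreover, $\delta_{t,i}=0$ for $i>h$ and $\delta_{t,i}\leq0$ for $i<h$. Hence no other learner's gain increases.

**Lemma 4.** *Under the hypothesis of Theorem 2, let $\theta=2nB/T$. There are $t_0\leq T/2$ and rewards $y_1,\dots,y_{t_0}$ such that, whatever the later rewards, all $h\in[m]$ and all $t\in\{t_0+1,\dots,t_0+n\}$ satisfy*
$$p_{t,h}\leq Z_{t,h},\qquad\text{where}\quad Z_{t,h}=\theta+G_h(t-1)-G_h(t_0).\tag{7}$$

*Proof.* Note that $\Lambda>0$ implies $n\leq T/2$. After a given history, call learner $h$ *exposed* if some sequence of at most $n$ further pairs would decrease its gain by more than $\theta$.

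We start from the empty history and repeat the following step as long as some learner is exposed: pick one, and feed it such a sequence through (6). After $k\geq1$ steps, at most $kn$ episodes have elapsed and $\sum_hG_h<-k\theta$.

If step $k$ starts after at most $T/2$ episodes, it ends by episode $T$. Lemma 3 then gives $k\theta<mB/N\leq B$, that is, $kn<T/2$. By induction, every step ends before episode $T/2$. The procedure therefore stops at some $t_0\leq T/2$, and at that time no learner is exposed.

Now take any later rewards and any $t\in\{t_0+1,\dots,t_0+n\}$. Consider the pairs received by learner $h$ in episodes $t_0+1,\dots,t-1$, followed by the pair $(0,1)$. These are at most $n$ pairs, and they would change its gain by $G_h(t-1)-G_h(t_0)-p_{t,h}$. This change is at least $-\theta$, which is (7). ∎

After episode $t_0$, each learner thus behaves like a gambler who starts with the tiny capital $\theta$ and cannot borrow:
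$$Z_{t_0+1,h}=\theta,\qquad Z_{t+1,h}=Z_{t,h}+p_{t,h}\,\delta_{t,h},\qquad0\leq p_{t,h}\leq Z_{t,h}.$$
For a single learner, constraints of this type underlie the regret trade-offs of Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). Lemma 4 derives them from a mere regret bound, for all learners at a common time.

### 4.3 Proof of Theorem 2

We play the rewards of Lemma 4 and set $I=\{t_0+1,\dots,t_0+n\}\subseteq[T]$. The rewards after $I$ are irrelevant. Since the strategy is deterministic, the adversary can compute the whole sequence in advance. Note that $\theta e^\Lambda=1/(8H^2)$.

**Part (i).** Let $\Delta=\min\{1/m,\ \Lambda/(2n)\}$, and let $y_{t,i}=(i-1)\Delta$ for $t\in I$.

If $p_{t,h}\leq1/2$ for all $h$, then (5) gives $0\leq\delta_{t,h}\leq2\Delta$ for all $h$, and (7) gives $Z_{t+1,h}\leq(1+2\Delta)Z_{t,h}$. By induction on $t\in I$, for all $h$,
$$p_{t,h}\leq Z_{t,h}\leq\theta(1+2\Delta)^{t-t_0-1}\leq\theta e^\Lambda\leq\tfrac12.$$
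Thus $u_{t,1}=p_{t,1}u_{t,2}\leq m\Delta/2$, whereas $y_{t,m+1}=m\Delta$. It follows that
$$\operatorname{gap}_t\geq\frac{Nm\Delta}{2}\geq\min\Bigl\{\frac H4,\ \frac{H^2\Lambda}{18\,n}\Bigr\}.$$

**Part (ii).** We hide the slope $\Delta$ behind rare random shocks. Let
$$q=\frac{R}{8n}\qquad\text{and}\qquad\Delta=\min\Bigl\{\frac1{2m},\ \frac{\sqrt{R\Lambda}}{28\,n}\Bigr\}.$$
Let $(\xi_t)_{t\in I}$ be independent variables, equal to $1$ and to $-1$ with probability $q/2$ each, and to $0$ otherwise. We set
$$y_{t,i}=(i-1)\Delta+\frac{1+(-1)^i\xi_t}{4}\in[0,1].\tag{8}$$
We denote by $\mathbb E_t$ the expectation given the episodes before $t$. These episodes determine all $p_{t,h}$ and $Z_{t,h}$.

*Step 1: with probability at least $3/4$, no capital exceeds $1/2$.* Let $\sigma$ be the first $t\in I$ with $\max_hZ_{t,h}>1/2$, and let $\sigma=\infty$ if there is none. By (5),
$$\delta_{t,h}=a_{t,h}\,\Delta-(-1)^h\,b_{t,h}\,\xi_t/2,$$
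where $a_{t,m}=b_{t,m}=1$ and, for $h<m$,
$$a_{t,h}=1+p_{t,h+1}\,a_{t,h+1},\qquad b_{t,h}=1-p_{t,h+1}\,b_{t,h+1}.$$
On the event $\{t<\sigma\}$, all $p_{t,h}$ are at most $1/2$, so $a_{t,h}\in[1,2]$ and $b_{t,h}\in[1/2,1]$. On this event we therefore have
$$\mathbb E_t[\delta_{t,h}]\leq2\Delta\qquad\text{and}\qquad\mathbb E_t[\delta_{t,h}^2]\geq q/16.$$

By (7), $Z_{t+1,h}=Z_{t,h}(1+\beta\,\delta_{t,h})$ for some $\beta\in[0,1]$ determined by the past. For $|x|\leq1$,
$$1+\frac x2-\sqrt{1+x}=\frac{x^2}{2\bigl(1+\sqrt{1+x}\bigr)^2}\geq\frac{x^2}{12}.$$
Hence, on $\{t<\sigma\}$,
$$\mathbb E_t\sqrt{1+\beta\,\delta_{t,h}}\leq1+\beta\Delta-\frac{\beta^2q}{192}\leq1+\frac{48\Delta^2}{q}\leq e^{\Lambda/(2n)}.$$
The last inequality holds because $48\Delta^2/q=384\,n\Delta^2/R\leq384\,\Lambda/(784\,n)$.

Let $\Psi_t=\sum_h\sqrt{Z_{t,h}}$. Iterating the previous bound for the stopped process gives
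$$\mathbb E\bigl[\Psi_{\min\{\sigma,\,t_0+n\}}\bigr]\leq m\sqrt{\theta e^\Lambda}\leq\frac1{4\sqrt2}.$$
Since $\Psi_\sigma>1/\sqrt2$ when $\sigma<\infty$, Markov's inequality yields $\mathbb P(\sigma<\infty)\leq1/4$.

*Step 2: enforcing the number of regimes.* Let $k=\lfloor(R-1)/2\rfloor$. We keep the first $k$ non-zero variables $\xi_t$, replace all others by $0$, and from now on use this truncated sequence in (8). Then $R(I)\leq2k+1\leq R$ surely.

By Markov's inequality, the truncation changes the sequence with probability at most $qn/(k+1)\leq1/4$. So, with probability at least $1/2$, we have $p_{t,1}\leq1/2$ throughout $I$. In particular, $\mathbb E[1-p_{t,1}]\geq1/4$ for all $t\in I$.

*Step 3: the regret.* The truncated variables are still conditionally centered, so
$$\mathbb E_t[y_{t,m+1}-y_{t,i}]=(m+1-i)\Delta\geq0.$$
Moreover, $u_{t,1}$ is a convex combination of the $y_{t,i}$ whose coefficients are determined by the past, and the coefficient of $y_{t,1}$ is $1-p_{t,1}$. Comparing with the policy that ends in room $m+1$,
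$$\mathbb E\bigl[\operatorname{Reg}(I)\bigr]\geq Nm\Delta\sum_{t\in I}\mathbb E[1-p_{t,1}]\geq\frac{Nm\Delta\,n}{4}\geq\min\Bigl\{\frac{Hn}{16},\ \frac{H^2\sqrt{R\Lambda}}{504}\Bigr\}.\tag{9}$$
Some realization of the rewards achieves at least this value.

The sequence of part (i) has a single regime on $I$, and a regret of at least $\min\{Hn/4,\ H^2\Lambda/18\}$. We take whichever of the two sequences has the larger regret. The claim follows from
$$\max\Bigl\{\frac{\sqrt{R\Lambda}}{504},\ \frac\Lambda{18}\Bigr\}\geq\frac{\sqrt{R\Lambda}+\Lambda}{522}\geq\frac{\sqrt{\Lambda(R+\Lambda)}}{522}.\qquad∎$$

### 4.4 Comments

**Locality costs a full factor $H$.** The proof, including its use of the hypothesis, involves only the rewards $y_t$ of Section 4.1. On these rewards, a centralized strategy can read $y_t$ from the oracle and run one copy of Lead-Prod on the $m+1$ rooms, with $M=N$. It realizes the weights $w_t$ by playing
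$$p_{t,h}=\frac{\sum_{i>h}w_{t,i}}{\sum_{i\geq h}w_{t,i}}.$$
The leader is optimal whenever the rewards repeat, so $\Gamma(I)\leq R(I)$. Lemma 1 then gives $\operatorname{Reg}(I)\leq12N\sqrt{L(R(I)+L)}$, with $L=\ln(8HT)$.

**The regret constraint cannot be dropped.** Playing the leader at every pair $(h,s)$ is policy iteration. This strategy is local and is exactly optimal from the $(H+1)$-th episode of each regime on. In contrast, in the range of Corollary 1, a local strategy with a small regret needs of order $H^2(\ln T)/\varepsilon$ episodes to guarantee a simple regret $\varepsilon<H/4$.

**The strongly adaptive bound of Adv2 is tight.** For $R=n\geq H^2\ln T$, Corollary 1 gives the order $H^2\sqrt{n\ln T}$. This is the bound that follows from Jonckheere et al. (2025, Theorem 3).

## 5 Extension 1: Randomized local strategies

**Contributions of this section.** *Lemma 4 requires an adversary that can simulate the learners. For strongly adaptive regret, we remove this requirement by training the learners on random rewards.*

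A *randomized local strategy* draws a random seed and then follows a local strategy that depends measurably on it. All states may share the seed. The adversary does not observe it.

**Theorem 3.** *Consider the MDP of Theorem 2. Let $B\geq1$, and let $n$ and $T$ be positive integers such that*
$$\Lambda'=\ln\frac{T}{400H^3n^3B}\geq1.$$
*If a randomized local strategy ensures $\mathbb E[\operatorname{Reg}([T])]\leq B$ for all reward sequences, then there are a reward sequence and an interval $I\subseteq[T]$ of length $n$ such that*
$$\mathbb E\bigl[\operatorname{Reg}(I)\bigr]\geq\frac1{125}\min\Bigl\{Hn,\ H^2\sqrt{n\Lambda'}\Bigr\}.$$

The proof is in Appendix A. As in the impossibility result of Daniely et al. (2015) for bandits, it finds an interval on which the learners rarely deviate and changes the environment there. The new difficulty is that a learner could alert the preceding one through tiny variations of its value. Rewards with densities drown such signals.

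## 6 Extension 2: Shifts in the transition kernels and evolving expert policies

**Contributions of this section.** *The recovery guarantee only needs the kernels to be constant during the current regime.*

Let the kernels now depend on the episode, and let all values in episode $t$ be computed with the kernels of that episode. A regime is now a maximal interval on which both the rewards and the kernels are constant.

**Corollary 2.** *Suppose that $[t]$ contains at most $R$ regimes and that the $n$ episodes ending at $t$ belong to the same regime. The strategy of Theorem 1 then satisfies*
$$\sum_{\tau=t-n+1}^t\operatorname{gap}_\tau\leq7H(H+1)\ln(8AR)\qquad\text{and}\qquad\operatorname{gap}_t\leq\frac{7H(H+1)\ln(8AR)}{n}.$$

*Proof.* Lemma 2 only compares two consecutive episodes, so it holds within each regime, with $d_\tau=0$. The telescoping argument of Theorem 1 gives $\Gamma\leq1$ on every interval contained in a regime. Hence $\Gamma([t])\leq R$. Inequality (1) holds on the last $n$ episodes, since the kernels are constant there. We conclude as in the proof of Theorem 1, using Lemma 1 with $D=R$. ∎

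Jonckheere et al. (2025, Section 7) aggregate $K\geq2$ expert policies by treating them as the actions of a lifted MDP. They require the experts to be fixed, because changing an expert changes the lifted kernels. Corollary 2, with $K$ in place of $A$, covers such changes. Each one counts as a shift, after which the aggregated policy converges at rate $1/n$ to the value of the best state- and stage-dependent combination of the current experts. The strategy need not be told when a change occurs.

## 7 Limitations and future research directions

**Estimated value functions.** Theorem 1 relies on the oracle. Lemma 1 still applies to bounded estimates of the $Q$-values, with $\Gamma(I)\leq|I|$, so Lead-Prod can serve as a policy-improvement step with a regret of order $\sqrt{T\ln(AT)}$ in $T$. Estimation errors would however enter Lemma 2, and we do not claim the dependence on $R$ in that case.

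**Randomization with few regimes.** The rewards used for Theorem 3 change in every episode. We do not know whether a shared seed speeds up recovery when the rewards are exactly constant.

**Long intervals.** Theorem 2 requires $n<T/(16H^2B)$. When $B$ is of order $\sqrt T$, it covers intervals of length up to roughly $\sqrt T$ and says nothing about longer ones.

## A Proof of Theorem 3 (randomized local strategies)

We keep the notation of Section 4.1 and draw the rewards at random, independently of the seed. It suffices to bound the expected regret from below, since some realization of the rewards then achieves the bound. The proof of Lemma 3, applied to each value of the seed and then averaged, gives $\mathbb E[G_h(t)]\geq-B/N$ for $t\leq T$.

Let
$$\Delta=\min\Bigl\{\frac1{m+1},\ \sqrt{\frac{\Lambda'}{3n}}\Bigr\}.$$
Since $\Lambda'\geq1$ and $H\geq2$, we have $1/\Delta\leq Hn$. For $i\in[m+2]$, define a density on $[0,1]$ by
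$$f_i(y)=1+c_i(2y-1),\qquad\text{where}\quad c_i=(i-1)\Delta-\tfrac12\in\bigl[-\tfrac12,\tfrac12\bigr].$$
Each $f_i$ is $1$-Lipschitz, is at least $1/2$, and has mean $1/2+c_i/6$.

**Step 1: training.** We split the first episodes into $\lfloor T/n\rfloor\geq T/(2n)$ blocks of length $n$. Independently for each block $b$, we draw $J_b$ uniformly in $[m]$. We then feed learner $J_b$, through (6), with independent pairs of density $f_{J_b+1}\otimes f_{J_b+2}$. Let
$$\alpha_{b,h}=\mathbb E\Bigl[\sum_{t\text{ in block }b}p_{t,h}\ \Bigm|\ J_b=h\Bigr].$$
When $J_b=h$, the conditional mean of $\delta_{t,h}$ is $-\Delta/6$. When $J_b\neq h$, the gain of learner $h$ does not increase. Therefore, for each $h$,
$$-\frac BN\leq-\frac{\Delta}{6m}\sum_b\alpha_{b,h}.$$
Summing over $h$ and using $m\leq N$, we find a block $b$ such that
$$\sum_{h=1}^m\alpha_{b,h}\leq\frac{12\,mnB}{\Delta T}.\tag{10}$$

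Let $I$ be this block. The actual rewards follow the training process before $I$. During $I$, the $y_{t,i}$ are independent, and $y_{t,i}$ has density $f_i$. From now on, $\mathbb P$ and $\mathbb E$ refer to these rewards.

**Step 2: an idealized law for each learner.** The *view* of learner $h$ consists of the seed, the rewards before $I$, and the pairs that it receives during $I$. Let $\varepsilon=1/(4n)$. The event
$$E_h=\{p_{t,h}>\varepsilon\text{ for some }t\in I\}$$
depends only on this view.

We introduce two laws $\mathbb P'_h$ and $\mathbb P''_h$ for the view. Under both, the seed and the earlier rewards have their actual law, and the pairs are i.i.d. and independent of them. The density of the pairs is $f_{h+1}\otimes f_{h+2}$ under $\mathbb P'_h$, and $f_{h+1}\otimes f_h$ under $\mathbb P''_h$.

The law $\mathbb P'_h$ is the training law given $J_b=h$. Markov's inequality thus gives $\mathbb P'_h(E_h)\leq4n\alpha_{b,h}$. In addition,
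$$\int_0^1\frac{f_h^2}{f_{h+2}}=1+\int_0^1\frac{(f_h-f_{h+2})^2}{f_{h+2}}\leq1+\frac{8\Delta^2}{3}\leq e^{\Lambda'/n}.$$
The likelihood ratio of $\mathbb P''_h$ to $\mathbb P'_h$ therefore has second moment at most $e^{\Lambda'}$ under $\mathbb P'_h$. By the Cauchy–Schwarz inequality,
$$\mathbb P''_h(E_h)\leq\sqrt{4n\,\alpha_{b,h}\,e^{\Lambda'}}.\tag{11}$$

**Step 3: comparison with the actual law.** Let $\sigma$ be the first $t\in I$ with $\max_hp_{t,h}>\varepsilon$, and let $\sigma=\infty$ if there is none. Fix $t\in I$ and condition on the seed and on the rewards before $t$. These determine the event $\{t<\sigma\}$.

We claim that, on this event, the pair $(u_{t,h+1},y_{t,h})$ has a conditional density bounded by $(1+1/n)\,f_{h+1}\otimes f_h$. For $h=m$, the density is exactly $f_{m+1}\otimes f_m$. For $h<m$, write
$$u_{t,h+1}=(1-p)\,y_{t,h+1}+p\,u_{t,h+2},\qquad\text{where}\quad p=p_{t,h+1}\leq\varepsilon.$$
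The variables $y_{t,h}$, $y_{t,h+1}$ and $u_{t,h+2}$ are conditionally independent. Given $u_{t,h+2}=z$, the density of $u_{t,h+1}$ vanishes except at the points $x=(1-p)y+pz$ with $y\in[0,1]$. At such a point, $x\in[0,1]$ and $|x-y|\leq\varepsilon$, so the density equals
$$\frac{f_{h+1}(y)}{1-p}\leq\frac{f_{h+1}(x)+\varepsilon}{1-\varepsilon}\leq\frac{1+2\varepsilon}{1-\varepsilon}\,f_{h+1}(x)\leq(1+4\varepsilon)\,f_{h+1}(x).$$
The last inequality uses $\varepsilon\leq1/4$. Since $4\varepsilon=1/n$, the claim is proved.

We apply the claim to each of the episodes of $I$ that precede $t$. This gives
$$\mathbb P\bigl(\sigma=t,\ p_{t,h}>\varepsilon\bigr)\leq\Bigl(1+\frac1n\Bigr)^n\,\mathbb P''_h\bigl(t\text{ is the first episode of }I\text{ with }p_{t,h}>\varepsilon\bigr).$$
We sum over $t$ and $h$, and then use (11), the Cauchy–Schwarz inequality and (10):
$$\mathbb P(\sigma<\infty)\leq e\sum_{h=1}^m\mathbb P''_h(E_h)\leq e\sqrt{\frac{48\,m^2n^2B\,e^{\Lambda'}}{\Delta T}}\leq e\sqrt{\frac{12}{400}}\leq\frac12.$$
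The third inequality uses $m\leq H/2$, the bound $1/\Delta\leq Hn$, and the definition of $\Lambda'$.

**Step 4: the regret.** By Step 3, $\mathbb E[1-p_{t,1}]\geq(1-\varepsilon)/2\geq3/8$ for all $t\in I$. During $I$, the means of consecutive rooms differ by $\Delta/6$. The argument leading to (9) therefore gives
$$\mathbb E\bigl[\operatorname{Reg}(I)\bigr]\geq\frac{Nm\Delta}{6}\cdot\frac{3n}{8}\geq\min\Bigl\{\frac{Hn}{64},\ \frac{H^2\sqrt{n\Lambda'}}{72\sqrt3}\Bigr\}.$$
Since $72\sqrt3\leq125$, the theorem follows. ∎
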